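# Differential privacy with doubly logarithmic randomness: set representations and general mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many random bits are needed, in expectation, to represent a set of at most $k$ elements of a finite universe $U$ under $(\varepsilon,\delta)$-differential privacy. Cesaretti asked whether $O(\log k)$ bits suffice. We show that for fixed $\varepsilon>0$, fixed error $\alpha\in(1/(e^\varepsilon+1),1/2)$ and fixed $\delta<1-2\alpha$, the answer is $\Theta(\log\log|U|)$ for every $k\ge1$. If $k\to\infty$, $\log\log k=o(\log\log|U|)$ and $\delta\to0$, the leading constant is exactly $(1-2\alpha)/\tanh(\varepsilon/2)$.

The upper bound comes from a general theorem. Take any $\varepsilon$-DP mechanism with countable range on the multisets over $U$, and any $T$ losses with values in $[0,1]$. For fixed $\varepsilon,\eta,\gamma>0$, some $(1+\eta)\varepsilon$-DP mechanism has the same expected losses up to $\gamma$ on every dataset and uses $O(\log\log(|U|T))$ random bits in expectation, however many records the dataset has. Our mechanisms use no public coins or random oracles, but they are non-uniform and not computationally efficient.

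**Keywords:** differential privacy, randomness complexity, set representations, distance-sensitive filters

## 1. Introduction

A differentially private (DP) mechanism must be randomized, and standard mechanisms spend fresh coins on every number they release. Canonne, Su and Vadhan [1] showed that this can be very wasteful. They answer $d$ counting queries with $\log_2 d+O(1)$ random bits in expectation, at the price of a polynomially larger error.

Cesaretti [2, Section 6.3] raised the same question for *private set representations*, where a set $S\subseteq U$ with $|S|\le k$ is encoded so that membership queries err with probability at most $\alpha$. The constructions of Patel et al. [3] for exact membership and of [2] for distance-sensitive membership use a number of coins at least linear in $k$. The question in [2] is whether $O(\log k)$ suffice for exact membership, and what is optimal in the distance-sensitive case.

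Sets differ from counting queries in two ways. There is no room for extra error, since each answer is one bit. On the other hand, a set has only $|U|$ neighbors, although there can be $2^{|U|}$ sets. We show that randomness is governed by the number of neighbors of a dataset, and that this holds for arbitrary mechanisms.

**Our contribution** All bounds count every coin, in expectation, with no limit on computation.

1. *A simulation theorem (Theorem 5.4).* Let $M$ be an $\varepsilon$-DP mechanism with countable range, and fix $T$ losses with values in $[0,1]$. For fixed $\varepsilon,\eta,\gamma$, a $(1+\eta)\varepsilon$-DP mechanism preserves every expected loss up to $\gamma$ on every dataset of at most $n$ records, using
$$\log_2\log_2(|U|T)+O(\log\log(n\log|U|))$$
random bits. If $M$ is defined on all multisets, $O(\log\log(|U|T))$ bits suffice, with no dependence on $n$. The theorem also covers $(\varepsilon,\delta)$-DP, where it adds $\gamma$ to $\delta$.

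2. *Exact membership (Theorem 6.3).* Fix $\varepsilon$, an error $\alpha$ strictly between the pure-DP optimum $1/(e^\varepsilon+1)$ and $1/2$, and $\delta<1-2\alpha$. The randomness complexity is then $\Theta(\log\log|U|)$ for all $k$. So $O(\log k)$ bits suffice exactly when $|U|\le2^{\mathrm{poly}(k)}$. In particular, randomized response on $n$ bits, which has entropy $\Theta(n)$, can be matched in per-bit error up to any fixed slack with $\Theta(\log\log n)$ coins. We also find the leading constant when $k\to\infty$, $\log\log k=o(\log\log|U|)$ and $\delta\to0$.

3. *Distance-sensitive membership in $\{0,1\}^d$ (Corollary 6.4).* For a fixed approximation factor $c>1$ and fixed error, $O(\log d)$ random bits suffice at every radius $r\ge1$, with pure privacy $\varepsilon=O(\log 2k)$. For fixed $\delta<1-2\alpha$, $\Omega(\log d)$ bits are necessary whenever $cr\le d/3$ and $\varepsilon\le\frac12\ln d$.

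The starting point is to restrict a mechanism to a fixed random sample of its outputs. If about $L$ sampled outputs are relevant to each dataset, the restricted mechanism has entropy about $\log L$ and is inaccurate on a given dataset with probability $e^{-\Omega(L)}$. A union bound over all datasets needs $L\approx n\log|U|$, and so stops at $\log n+\log\log|U|$ bits.

We take $L$ far smaller and repair the failures. First we *add* randomness, a very noisy histogram, so that distant datasets rely on almost disjoint outputs. We then prove that inside any ball of datasets, the failures of a typical sample form separated clusters whose diameter is about half the radius of the ball. Each cluster is handed to another sample, and the recursion ends after $O(\log n)$ levels. Every dataset therefore needs only $O(\log n)$ samples, and it can choose among them privately.

**Organisation** Section 2 reviews related work and Section 3 fixes definitions. Section 4 constructs the mechanism, and Section 5 analyzes it and proves the simulation theorem. Section 6 proves the lower bounds and the results on sets. Section 7 lists open problems.

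## 2. Related work

### 2.1. Private set representations

Patel et al. [3] encode a set by a random linear system. They reach error $1/(e^\varepsilon+1)$ with $1.05\,k\varepsilon\log_2e$ bits, and show that error $(1-\delta)/(e^\varepsilon+1)$ is necessary. Distance-sensitive filters are due to Kirsch and Mitzenmacher [4] and were developed by Goswami et al. [5]. Cesaretti [2] makes them private by combining [3] and [5]. These works optimize error, space and time, and we know of no earlier randomness lower bound that grows with $|U|$ for this problem at constant $\varepsilon$.

### 2.2. The randomness complexity of privacy

Besides their upper bound, Canonne et al. [1] prove that $d$ counting queries need $\log_2d-O(1)$ bits when $\varepsilon,\delta\le1/\mathrm{poly}(d)$. Ghentiyala [6] gives polynomial-time mechanisms based on a randomly shifted grid. Ghentiyala, Kamath, Kumar and Manurangsi [7] improve the resulting trade-off between randomness and error for linear queries. Kalinin and Pagh [8] reduce the secret randomness of the Gaussian mechanism by using public dithering. Hopkins and Moran [9] relate the randomness of private statistical tasks to global stability, through reductions that enlarge the sample.

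### 2.3. Simulation from a random sample

Replacing a distribution by a fixed random sample is the idea of Newman's theorem [10]. Feldman and Talwar [11] use pseudorandom generators to compress local randomizers. Closest to our first step is the Poisson private representation of Liu, Chen, Özgür and Li [12], which builds on Li and El Gamal [13]. It selects a point of a Poisson process with power-law weights, using unlimited shared randomness and losing a factor above two in $\varepsilon$ under pure DP. Our weights are a bounded variant of theirs.

### 2.4. Local repair

Repairing the small clusters on which a random assignment fails goes back to Beck's work on the local lemma [14]. His argument needs bounded dependence, whereas one output of a private mechanism affects every dataset. We control the dependence by embedding binary trees in long paths, a device from percolation theory used by Sznitman [15] and Ráth [16]. We also borrow propose-test-release [17], and the practice of mixing in a uniform output to obtain pure DP (see [18]).

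### 2.5. Positioning of our work

The bounds in [1, 6, 7] are for linear queries and are logarithmic in the number of queries. Membership consists of $|U|$ queries, and our bound is doubly logarithmic in that number. It also applies to arbitrary mechanisms, without enlarging the dataset. The new ingredients are the deliberate decorrelation of the mechanism, the multiscale repair, and a lower bound that matches in the leading constant.

## 3. Preliminaries

### 3.1. Differential privacy and randomness

Let $U$ be finite, with $|U|\ge2$. A dataset is a histogram $x\in\mathbb N^U$ with $\|x\|_1$ records, and a set is a $0/1$ histogram. Write $\rho(x,x')=\|x-x'\|_1$, and call $x,x'$ *neighbors* if $\rho(x,x')=1$. A mechanism $M$ maps a family $\mathcal X$ of datasets to distributions on a countable set $\mathcal Y$.

**Definition 3.1** ([19]). $M$ is *$(\varepsilon,\delta)$-DP* if $\Pr[M(x)\in A]\le e^\varepsilon\Pr[M(x')\in A]+\delta$ for all neighbors $x,x'\in\mathcal X$ and all $A\subseteq\mathcal Y$. It is *$\varepsilon$-DP* if this holds with $\delta=0$.

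As in [1], $R(M)$ is the supremum over $x$ of the expected number of fair coins that $M$ tosses. Computation is unrestricted. A mechanism may consult fixed tables, which do not depend on the data and are known to the adversary. Write $\mathrm{Ent}$ for Shannon entropy in bits.

**Theorem 3.2** (Knuth and Yao [20]). *Sampling a distribution $P$ on a countable set takes at least $\mathrm{Ent}(P)$ fair coins in expectation, and can be done with at most $\mathrm{Ent}(P)+2$.*

**Definition 3.3.** A *loss* is a function $f:\mathcal X\times\mathcal Y\to[0,1]$. We say that $M'$ *$\gamma$-simulates $M$* on a family $\mathcal F$ of losses if $|\mathbb Ef(x,M'(x))-\mathbb Ef(x,M(x))|\le\gamma$ for all $x\in\mathcal X$ and $f\in\mathcal F$.

Logarithms inside $O(\cdot)$ are taken to be at least $1$.

### 3.2. Set representations

A *representation with error $\alpha$* has an encoder, which is a mechanism on the sets $S\subseteq U$ with $|S|\le k$, and a decoder. For every such $S$ and every $u\in U$, the decoder must report whether $u\in S$ with probability at least $1-\alpha$. Privacy and randomness refer to the encoder, whose coins include those of any hash function.

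In the *$(r,c)$-distance-sensitive* version, $U=\{0,1\}^d$. With probability at least $1-\alpha$, the decoder must accept $u$ if it is within Hamming distance $r$ of $S$, and reject $u$ if it is farther than $cr$ from every element of $S$.

### 3.3. Poisson samples

Let $\nu$ be a $\sigma$-finite measure, and write $\nu(g)=\int g\,d\nu$. A *sample of rate $L$* is a Poisson process $\omega$ with intensity $L\nu$. We put $\omega(g)=\frac1L\sum_{z\in\omega}g(z)$.

For bounded integrable $F$ and $\theta>0$, Campbell's formula [21] and the inequality $e^v-1-v\le\frac12v^2e^{|v|}$ give
$$\mathbb E\,e^{\theta L(\omega(F)-\nu(F))}=e^{L\nu(e^{\theta F}-1-\theta F)}\le\exp\Big(\tfrac12L\theta^2\,\nu\big(F^2e^{\theta|F|}\big)\Big).\tag{1}$$
The union of $N$ independent samples of rate $L$ is a sample of rate $NL$.

## 4. The low-randomness mechanism

### 4.1. Setup

Let $\mathcal X$ be any nonempty family of datasets with at most $n\ge1$ records each. Let $M$ be $(\varepsilon,\delta)$-DP on $\mathcal X$, let $\mathcal F$ consist of $T\ge1$ losses, and let $\eta,\gamma\in(0,1]$. Put
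$$\kappa=\tfrac{\eta}{14}\min\{\varepsilon,1\},\qquad \xi=\min\{\kappa,\gamma/4\},\qquad \zeta=\eta/2,\qquad b=2+1/\zeta,$$
$$\Lambda=\ln(2|U|+1),\quad H=\lceil\log_2n\rceil+1,\quad N=\lceil n\Lambda+\ln H\rceil+2,\quad \Gamma=2(T+2|U|+2).$$
Let $s$ be the least integer with
$$s\ge\frac{20(H+1)}{\kappa^2}\qquad\text{and}\qquad s\ge\frac{4H}{\kappa}\ln\frac{4H^2N^2}{\kappa},\tag{2}$$
and let
$$L=\frac{32b}{\xi^2}\Big(\Lambda s(H+2)^2+\ln\Gamma+1\Big).\tag{3}$$

Here $H$ will be the depth of the recursion, $N$ the number of samples, $L$ their rate, and $s$ the separation between clusters. Write $B(x,t)=\{x'\in\mathcal X:\rho(x,x')\le t\}$. Then $|B(x,t)|\le e^{\Lambda t}$ and $|\mathcal X|\le e^{\Lambda n}$, and $\mathcal X$ has diameter at most $2n$.

### 4.2. Flat and decorrelated weights

Let $V_x$ be the law of $\tilde x=x+G$, where the $G_u$, $u\in U$, are independent integers with $\Pr[G_u=i]\propto e^{-\kappa|i|}$. This is the $\kappa$-DP geometric mechanism [22]. Put
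$$p_x(y,\tilde x)=\Pr[M(x)=y]\,V_x(\tilde x).$$

Let $\mathcal Z=\mathcal Y\times\mathbb Z^U\times(0,\infty)$, and let $\nu$ be counting measure on the first two factors times Lebesgue measure on the third. With $\varphi(v)=(1+v/\zeta)^{-(1+\zeta)}$, define
$$q_x(y,\tilde x,t)=\varphi\big(t/p_x(y,\tilde x)\big),\qquad a_x=q_x\big(1+\ln(1/q_x)\big).$$
Both are zero where $p_x=0$. Let $\varepsilon_1=(1+\zeta)(\varepsilon+\kappa)$, and for neighbors $x,x'$ let $g_{x,x'}=(q_x-e^{\varepsilon_1}q_{x'})_+$.

**Lemma 4.1** (Weights). *For $x,x'\in\mathcal X$:*

(i) *$0\le q_x\le a_x\le1$, and $q_x$ is a probability density whose $y$-marginal is the law of $M(x)$. Moreover $\nu(q_x\ln(1/q_x))=b-1$ and $\nu(a_x)=b$.*

(ii) *$\nu(\min\{a_x,a_{x'}\})\le b\,e^{-\kappa^2\rho(x,x')/10}$.*

(iii) *For neighbors, $\nu(g_{x,x'})\le\delta$. If $\delta=0$, then $g_{x,x'}$ vanishes identically.*

*Proof.* (i) The function $\varphi$ is a decreasing probability density on $(0,\infty)$, bounded by $1$. Under it, $\ln(1+v/\zeta)$ is exponential with mean $1/\zeta$, so $\int\varphi\ln(1/\varphi)=(1+\zeta)/\zeta=b-1$. The map $v\mapsto v(1+\ln(1/v))$ increases from $0$ to $1$ on $[0,1]$. Now integrate over $t$ and sum over $(y,\tilde x)$.

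(ii) At each point, $a_x$ is an increasing function of $p_x$, and its integral over $t$ is $bp_x$. Hence
$$\nu(\min\{a_x,a_{x'}\})=b\sum_{y,\tilde x}\min\{p_x,p_{x'}\}\le b\sum_{\tilde x}\min\{V_x,V_{x'}\}\le b\sum_{\tilde x}\sqrt{V_xV_{x'}}.$$
The last sum is a product over coordinates. Summing two geometric series and applying Bernoulli's inequality, a coordinate in which $x$ and $x'$ differ by $i$ contributes
$$e^{-\kappa i/2}\big(1+i\tanh(\kappa/2)\big)\le\cosh(\kappa/2)^{-i}.$$
Finally, $\ln\cosh(\kappa/2)\ge\kappa^2/10$ for $\kappa\le1$.

(iii) Let $p^*=\min\{p_x,e^{\varepsilon+\kappa}p_{x'}\}$. Since $V_x\le e^\kappa V_{x'}$ and $M$ is $(\varepsilon,\delta)$-DP, we have $\sum(p_x-p^*)\le\delta$. For $A\ge1$ we have $\varphi(v/A)\le A^{1+\zeta}\varphi(v)$, so $\varphi(t/p^*)\le e^{\varepsilon_1}q_{x'}$. Therefore $g_{x,x'}\le\varphi(t/p_x)-\varphi(t/p^*)$. The right side has integral $p_x-p^*$ over $t$, and is zero when $\delta=0$. □

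### 4.3. Where a sample fails

The *tests at $x$* are the functions $q_x$, $q_x\ln(1/q_x)$, $q_xf(x,\cdot)$ for $f\in\mathcal F$, and $g_{x,x'}$ for the neighbors $x'$ of $x$. There are at most $\Gamma/2$ of them, and each lies between $0$ and $a_x$.

A sample $\omega$ is *accurate at $x$* if $|\omega(g)-\nu(g)|\le\xi$ for every test $g$ at $x$. Otherwise it *fails at $x$*.

Call a tuple $(x_1,\dots,x_m)$ *spread* if every $J\subseteq[m]$ with $|J|\ge2$ contains $i,j$ with $\rho(x_i,x_j)\ge s|J|$. Failures along a spread tuple are essentially as unlikely as independent failures.

**Lemma 4.2** (Joint failure). *Let $(x_1,\dots,x_m)$ be spread, with $1\le m\le2^H$. A sample of any rate $L'$ fails at all the $x_i$ with probability at most $\big(\Gamma e^{-L'\xi^2/(32b)}\big)^m$.*

*Proof.* If it does, there are $g_1,\dots,g_m$, with $g_i$ a test at $x_i$ or its negative, such that $F=\sum_ig_i$ satisfies $\omega(F)-\nu(F)>m\xi$. There are at most $\Gamma^m$ choices. Fix one. We claim that
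$$\nu\big(F^2e^{|F|}\big)\le16mb.\tag{4}$$
Let $J(z)=\{i:a_{x_i}(z)>1/m\}$. Then $|F|\le\sum_ia_{x_i}\le\min\{m,|J|+1\}$.

Where $|J|\le1$, the integrand is at most $2e^2\sum_ia_{x_i}$. This region contributes at most $15mb$.

Where $|J|\ge2$, there are $i,j\in J$ with $\rho_{ij}:=\rho(x_i,x_j)\ge s|J|$, so the integrand is at most $m^2e^{1+\rho_{ij}/s}$. By Lemma 4.1(ii) and Markov's inequality, the set of $z$ with $i,j\in J(z)$ has measure at most $mb\,e^{-\kappa^2\rho_{ij}/10}$. Every pair has $\rho_{ij}\ge2s$, and $\kappa^2s/10\ge2H+2$ by (2). So this region contributes at most
$$\sum_{i<j}m^3b\,\exp\Big(1-\frac{\rho_{ij}}{s}(2H+1)\Big)\le m^5b\,e^{-4H-1}\le mb.$$
This proves (4).

Apply (1) with $\theta=\xi/(16b)\le1$. Markov's inequality bounds the probability of $\omega(F)-\nu(F)>m\xi$ by
$$\exp\big(L'm(8b\theta^2-\theta\xi)\big)=\exp\big(-L'm\xi^2/(32b)\big).$$
A union bound over the choices finishes the proof. □

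A *chain* is a nonempty sequence in $\mathcal X$ whose consecutive terms are at distance at most $s$. Its *reach* is the largest distance of a term from the first term.

Long chains are too numerous for a direct union bound, so we extract a spread tuple with a short description. Put $D_h=sh2^{h+1}$ for $h\ge0$. The only *$0$-witness rooted at $x$* is $(x)$. For $h\ge1$, an *$h$-witness rooted at $x$* is a tuple of $2^h$ points of $B(x,D_h+s)$ obtained by concatenating two $(h-1)$-witnesses. The first is rooted at $x$, and the second at some $x'$ with $\rho(x,x')\ge D_h$.

**Lemma 4.3** (Witnesses).

(i) *A chain that starts at $x$ and has reach at least $D_h$ contains all entries of some $h$-witness rooted at $x$.*

(ii) *Every witness is spread.*

(iii) *There are at most $\exp\big(2^h\Lambda s(h^2+2h)\big)$ $h$-witnesses with a given root.*

*Proof.* (i) The case $h=0$ is trivial. For $h\ge1$, cut the chain at its first term $x'$ with $\rho(x,x')\ge D_h$. The cut chain lies in $B(x,D_h+s)$. Both it and its reversal have reach at least $D_h\ge D_{h-1}$. Apply induction to each, and concatenate.

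(ii) In an $l$-witness with $l\ge1$, entries from different halves are at distance at least
$$D_l-2(D_{l-1}+s)=s2^{l+1}-2s\ge s2^l.$$
Given $J$ with $|J|\ge2$, take the smallest sub-witness that contains all positions in $J$, and let $l$ be its level. Then $|J|\le2^l$, and $J$ meets both halves.

(iii) Let $W_h$ be the largest number of $h$-witnesses with a common root. Then $W_0=1$ and $W_h\le W_{h-1}^2e^{\Lambda(D_h+s)}$. Since $D_h+s\le s2^h(2h+1)$,
$$2^{-h}\ln W_h\le2^{-(h-1)}\ln W_{h-1}+\Lambda s(2h+1).$$
Sum this over the levels. □

For $v\in\mathcal X$ and $1\le h\le H$, say that $\omega$ *suits $(v,h)$* if no chain of failures of $\omega$ starts in $B(v,D_h+s)$ and has reach at least $D_{h-1}$. Since $D_0=0$, a sample that suits $(v,1)$ has no failure at all in that ball.

**Lemma 4.4** (The tables). *There are realizations $\omega_1,\dots,\omega_N$ of samples of rate $L$ such that every pair $(v,h)$ is suited by some $\omega_j$, and the average $\bar\omega=\frac1N\sum_j\omega_j$ is accurate at every $x\in\mathcal X$.*

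*Proof.* Suppose a sample does not suit $(v,h)$. By Lemma 4.3(i), it fails on all of some $(h-1)$-witness rooted in $B(v,D_h+s)$. This ball has at most $\exp(2^h\Lambda s(2h+1))$ points. By Lemmas 4.2 and 4.3 and by (3), the probability of this event is at most
$$\exp\Big(2^{h-1}\Big[\Lambda s(4h+2)+\Lambda s(h^2-1)+\ln\Gamma-\frac{L\xi^2}{32b}\Big]\Big)\le e^{-1}.$$

Draw $N$ independent samples. The probability that some pair is suited by none of them is at most $He^{\Lambda n}e^{-N}\le e^{-2}$. Lemma 4.2 with $m=1$ and $L'=NL$ shows that $\bar\omega$ fails somewhere with probability at most $e^{\Lambda n}\Gamma(e\Gamma)^{-N}\le e^{-2}$. These bounds sum to less than $1$. □

We fix these samples once and for all. From now on they are constants.

### 4.4. Choosing a sample privately

For each pair $(v,h)$, fix an index $j(v,h)$ of a sample that suits it. Let $E(v,h)$ be the set of failures of that sample in $B(v,D_h+s)$. Its *clusters* are the connected components obtained by joining points at distance at most $s$. Distinct clusters are more than $s$ apart, and each has diameter less than $D_{h-1}$.

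Build a tree whose nodes are labeled by pairs. The root is $(v_0,H)$ for an arbitrary $v_0\in\mathcal X$. Its ball is all of $\mathcal X$, because $D_H\ge2n$. A node $(v,h)$ has one child $(v_C,h-1)$ for each cluster $C$ of $E(v,h)$, where $v_C$ is a fixed point of $C$. Nodes with $h=1$ have $E(v,1)=\emptyset$ and are leaves.

Let $\beta=\kappa/H$ and $\bar\pi(\ell)=1/(1+e^{\beta(\ell-s/4)})$. Define
$$\pi(0)=1,\qquad \pi(\ell)=\bar\pi(\ell)\ \text{ for }0<\ell<s/2,\qquad \pi(\ell)=0\ \text{ for }s/2\le\ell\le\infty.$$

A dataset $x$ defines a random walk down from the root. At $(v,h)$, the walk moves to the child of cluster $C$ with probability $\pi(\rho(x,C))$, and stops with probability $1-\pi(\rho(x,E(v,h)))$. At most one cluster is at distance less than $s/2$ from $x$, so these probabilities sum to $1$.

Let $\lambda_j^0(x)$ be the probability that the walk stops at a node with $j(v,h)=j$, and put
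$$\lambda_j(x)=\Big(1-\frac1N\Big)\lambda^0_j(x)+\frac1{N^2}.$$

**Lemma 4.5** (The selector).

(i) *For each $x$, at most $H$ indices have $\lambda_j^0(x)>0$. For each of them, $\omega_j$ is accurate at $x$.*

(ii) *For neighbors $x,x'$ and every $j$, we have $\lambda_j(x)\le e^{2\kappa}\lambda_j(x')$.*

*Proof.* (i) The nodes that the walk can visit lie on one path, so there are at most $H$. Each such node $(v,h)$ satisfies $x\in B(v,D_h+s)$. This is true at the root, and a move to the child of $C$ requires $\rho(x,C)<s/2$, which gives $\rho(x,v_C)<D_{h-1}+s/2$. The walk can stop at $(v,h)$ only if $x\notin E(v,h)$, and then $\omega_{j(v,h)}$ is accurate at $x$.

(ii) The logarithms of $\bar\pi$ and $1-\bar\pi$ are $\beta$-Lipschitz, and $|\pi-\bar\pi|\le\tau:=e^{-\beta s/4}$. Distance to a fixed set changes by at most $1$ between neighbors. So if a move or a stop at a given node has probability $o$ under $x$ and $o'$ under $x'$, then
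$$o\le e^\beta(o'+\tau)+\tau,\qquad\text{and hence}\qquad o\le\min\{1,e^\beta o'\}+4\tau.$$

The probability of stopping at a given node is a product of at most $H$ such factors. For numbers in $[0,1]$, we have $\prod o_i-\prod o_i^*\le\sum(o_i-o_i^*)_+$. Thus the stopping probability under $x$ is at most $e^\kappa$ times that under $x'$, plus $4H\tau$. Summing over the at most $H$ nodes that $x$ can visit gives
$$\lambda_j^0(x)\le e^\kappa\lambda_j^0(x')+4H^2\tau.$$
By (2), $4H^2\tau\le\kappa/N^2\le\kappa\lambda_j(x')$. Therefore $\lambda_j(x)\le(e^\kappa+\kappa)\lambda_j(x')\le e^{2\kappa}\lambda_j(x')$. □

The walk serves only to define the numbers $\lambda_j(x)$. The mechanism makes a single random draw.

> **Algorithm 1** $M'(x)$
>
> 1. Compute $\lambda_1(x),\dots,\lambda_N(x)$ and $Z_x=\sum_j\lambda_j(x)\,\omega_j(q_x)$.
> 2. Using Theorem 3.2, draw a pair $(j,z)$ with $z\in\omega_j$ from the distribution
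> $$P'_x(j,z)=\frac{\lambda_j(x)\,q_x(z)}{L\,Z_x}.$$
> 3. Return the $y$-coordinate of $z$.

## 5. Analysis

Write $\mu_x(g)=\sum_j\lambda_j(x)\omega_j(g)$. This is a convex combination of $\bar\omega(g)$ and of the $\omega_j(g)$ with $\lambda_j^0(x)>0$. By Lemmas 4.4 and 4.5(i),
$$|\mu_x(g)-\nu(g)|\le\xi\qquad\text{for every }x\in\mathcal X\text{ and every test }g\text{ at }x.\tag{5}$$
In particular $Z_x=\mu_x(q_x)\in[1-\xi,1+\xi]$. Since $\xi\le1/4$, every test $g$ at $x$ with $\nu(g)\le1$ satisfies
$$|\mu_x(g)/Z_x-\nu(g)|\le\frac{2\xi}{1-\xi}\le\gamma.\tag{6}$$

### 5.1. Error

**Lemma 5.1.** *$M'$ $\gamma$-simulates $M$ on $\mathcal F$.*

*Proof.* For $g=q_xf(x,\cdot)$ we have $\mathbb Ef(x,M'(x))=\mu_x(g)/Z_x$. By Lemma 4.1(i), $\mathbb Ef(x,M(x))=\nu(g)$. Apply (6). □

### 5.2. Differential privacy

**Lemma 5.2.** *$M'$ is $((1+\eta)\varepsilon,\delta+\gamma)$-DP. If $\delta=0$, it is $(1+\eta)\varepsilon$-DP.*

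*Proof.* Let $x,x'$ be neighbors. We have $q_x\le e^{\varepsilon_1}q_{x'}+g_{x,x'}$ and $Z_{x'}/Z_x\le e^{3\xi}$. With Lemma 4.5(ii), this gives
$$P'_x(j,z)\le e^{\varepsilon_1+2\kappa+3\xi}P'_{x'}(j,z)+\frac{\lambda_j(x)\,g_{x,x'}(z)}{LZ_x}.$$
The exponent is at most $(1+\eta/2)\varepsilon+7\kappa\le(1+\eta)\varepsilon$. Summed over all $(j,z)$, the last term equals $\mu_x(g_{x,x'})/Z_x$. By Lemma 4.1(iii) and (6), this is at most $\delta+\gamma$, and it is zero if $\delta=0$. The output of $M'$ is a function of $(j,z)$. □

### 5.3. Randomness

**Lemma 5.3.** *For every $x$, $\mathrm{Ent}(P'_x)\le\log_2L+O(b+\log H)$.*

*Proof.* In nats, the entropy equals
$$\ln(LZ_x)+\frac{\mu_x(q_x\ln(1/q_x))}{Z_x}+\sum_j\frac{\lambda_j(x)\,\omega_j(q_x)}{Z_x}\ln\frac1{\lambda_j(x)}.$$
By (5), the first term is at most $\ln L+1$ and the second is at most $2b$.

In the third term, write $\lambda_j(x)=l_j+N^{-2}$ with $l_j=(1-1/N)\lambda_j^0(x)$. If $l_j>0$, then $\omega_j(q_x)/Z_x\le3$ by Lemma 4.5(i). There are at most $H$ such indices, so the parts $l_j$ contribute at most $3\sum_jl_j\ln(1/l_j)\le3(\ln H+1)$. The parts $N^{-2}$ contribute at most
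$$\frac{\bar\omega(q_x)}{NZ_x}\ln N^2\le\frac{6\ln N}{N}\le3.\qquad\square$$

### 5.4. Main result

**Theorem 5.4** (Main result). *Let $M$ be an $(\varepsilon,\delta)$-DP mechanism with countable range on a family $\mathcal X$ of datasets over $U$, where $\varepsilon>0$. Let $\mathcal F$ be a family of $T\ge1$ losses, let $\eta,\gamma\in(0,1]$, and put*
$$\Delta=\frac1\eta+\log\frac1{\gamma\min\{\varepsilon,1\}}.$$
*In each case below, there is a mechanism $M'$ that $\gamma$-simulates $M$ on $\mathcal F$. It is $((1+\eta)\varepsilon,\delta+\gamma)$-DP, and it is $(1+\eta)\varepsilon$-DP if $\delta=0$. The hidden constants are absolute.*

(a) *If every dataset in $\mathcal X$ has at most $n$ records, then*
$$R(M')\le\log_2\log_2(|U|T)+O\big(\log\log(n\log|U|)+\Delta\big).$$

(b) *If $\mathcal X=\mathbb N^U$, then $R(M')=O\big(\log\log(|U|T)+\Delta\big)$.*

*Proof.* (a) By (2), $s=O(\kappa^{-2}H^2\log\Lambda)$. By (3), $L=O(b\,\xi^{-4}H^4\log\Lambda\cdot\log(|U|T))$. Combine Lemmas 5.1–5.3 with Theorem 3.2.

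(b) We privately locate $x$ in a cell of a shifted grid, and apply (a) inside that cell. The shifted grid follows [6], but the shift is itself chosen by means of (a).

Let $\kappa'=\eta\min\{\varepsilon,1\}/12$ and $\gamma'=\gamma/5$. Let $w$ be the least positive multiple of $8$ with
$$\tau':=e^{-\kappa'w/8}\le\frac{\kappa'\gamma'}{2|U|^2},$$
and let $Q=w\lceil|U|/\gamma'\rceil$. For a *shift* $i\in\{0,\dots,Q/w-1\}$, define the *margin*
$$\ell_i(x)=\min_{u\in U}\operatorname{dist}(x_u,\,iw+Q\mathbb Z).$$
Each coordinate is at distance less than $w/2$ from $iw+Q\mathbb Z$ for at most one shift. So a uniform shift has margin below $w/2$ with probability at most $\gamma'$.

The mechanism has four steps.

1. *Choose a shift.* The margins depend only on the multiset $\bar x$ of the residues $x_u\bmod Q$. This is a dataset of $|U|$ records over the universe $\mathbb Z_Q$. Apply (a) to the mechanism that outputs a uniform shift, on all datasets of at most $|U|$ records over $\mathbb Z_Q$. Use privacy parameter $\kappa'$, slack $\eta=1$, accuracy $\gamma'$, and the single loss $\mathbf 1[\ell_i<w/2]$. Run the resulting mechanism on $\bar x$ to get $i$.
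2. *Test it.* Continue with probability $1/(1+e^{-\kappa'(\ell_i(x)-3w/8)})$. Otherwise return a fixed output.
3. *Choose a cell.* Let $z_u=\lfloor(x_u+G_u-iw)/Q\rfloor$, where $G$ is geometric noise with parameter $\kappa'$.
4. *Answer.* Consider the box in $\mathbb N^U$ whose $u$-th side runs from $\max\{0,iw+Qz_u\}$ to $\max\{0,iw+Q(z_u+1)\}$. After a translation, its points are datasets of at most $Q|U|$ records. Apply (a) to $M$ on this box, with slack $\eta/2$ and accuracy $\gamma'$. Clamp each coordinate of $x$ to the box, and run the resulting mechanism.

*Privacy.* For neighbors $x,x'$, the multisets $\bar x,\bar x'$ differ by one deletion and one insertion, so step 1 is $4\kappa'$-DP. Steps 2 and 3 are each $\kappa'$-DP. Clamping maps neighbors to equal or neighboring points. By composition, the privacy parameter is at most $6\kappa'+(1+\eta/2)\varepsilon\le(1+\eta)\varepsilon$. Only step 4 contributes an additive term, and it contributes none if $\delta=0$.

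*Error.* Let $z^0$ be the cell obtained with $G=0$, and let $e_u=\mathbb E|z_u-z^0_u|$ for a given shift $i$. We always have $e_u\le\mathbb E|G_u|\le1/\kappa'$. If $\ell_i(x)\ge w/4$, then $z_u\ne z_u^0$ requires $|G_u|\ge w/4$. In that case Cauchy–Schwarz gives
$$e_u\le\big(\mathbb EG_u^2\cdot\Pr[|G_u|\ge w/4]\big)^{1/2}\le\frac{2\tau'}{\kappa'}\le\frac{\gamma'}{|U|^2}.$$
The margin is at least $w/2$ except with probability $2\gamma'$. Given this, the test fails with probability at most $\tau'\le\gamma'$, and $z\ne z^0$ with probability at most $\gamma'$. If none of these events occurs, $x$ lies in the box, and step 4 changes each expected loss by at most $\gamma'$. The total is at most $5\gamma'=\gamma$.

*Randomness.* An integer random variable $X$ with $\mathbb E|X|\le v$ has $\mathrm{Ent}(X)\le2\sqrt v+2v$. Indeed, the indicator of $X\ne0$ has entropy at most $2\sqrt v$, and a nonzero value can be encoded in $|X|+1$ bits. So, given $i$, the cell has entropy at most $4$ if $\ell_i(x)\ge w/4$, and at most $4|U|/\kappa'$ otherwise. In the latter case step 3 is reached with probability at most $\tau'$. Steps 2 and 3 therefore contribute $O(1)$ to the entropy. Since $Q=\mathrm{poly}(|U|/(\kappa'\gamma'))$, steps 1 and 4 each contribute $O(\log\log(|U|T)+\Delta)$ by (a). The chain rule and Theorem 3.2 complete the proof. □

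**Comparison with prior work** The $d$ counting queries of [1] have $U=\{0,1\}^d$. For fixed parameters and $T\le2^{\mathrm{poly}(d)}$, part (b) gives $O(\log d)$ bits for every pure-DP mechanism with countable range on such data, whether it releases sums, synthetic data or a trained model. Unlike the mechanisms of [6], ours are not efficient.

## 6. The randomness complexity of set representations

### 6.1. Lower bound

With few coins, the encoder concentrates on a short list of outputs, and privacy forces nearby sets to share that list. A short list cannot tell all elements of $U$ apart. The following theorem makes this quantitative. It holds even if the decoder has free coins of its own.

**Theorem 6.1.** *Consider an $(\varepsilon,\delta)$-DP representation of sets of size at most $k\ge1$, with error $\alpha$ and randomness complexity $R$. Let $m\ge1$ be an integer, and let $K=\lfloor\log_{m+1}|U|\rfloor-1$.*

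(i) *If $K\ge me^\varepsilon$, then*
$$R\ge\Big(1-2\alpha-\delta-\frac2m\Big)\log_2\frac K{me^\varepsilon}.$$

(ii) *If $m\le k$ and $K\ge me^{m\varepsilon}$, then*
$$R\ge\Big(\frac{1-2\alpha-\delta-3/m}{\tanh(\varepsilon/2)}-\frac1m-me^{m\varepsilon}\delta\Big)\log_2\frac K{me^{m\varepsilon}}.$$

*Proof.* Let $P_S$ be the law of the encoding of $S$. Let $A_y(u)$ be the probability that the decoder accepts $u$ given the encoding $y$. The list $\mathcal L=\{y:P_\emptyset(y)\ge1/K\}$ has at most $K$ members.

The *type* of $u$ is the vector $(\lfloor mA_y(u)\rfloor)_{y\in\mathcal L}$. There are at most $(m+1)^K$ types, so there are distinct $u_1,\dots,u_{m+1}$ of the same type.

*Mass outside the list costs entropy.* Let $|S|\le l$, and suppose $K'=K/(me^{l\varepsilon})\ge1$. The set $\mathcal H=\{y\notin\mathcal L:P_S(y)>1/K'\}$ has at most $K'$ members, so $P_\emptyset(\mathcal H)\le K'/K$. Applying privacy at most $l$ times gives $P_S(\mathcal H)\le1/m+le^{(l-1)\varepsilon}\delta$. Every other output outside $\mathcal L$ has probability at most $1/K'$ under $P_S$. Hence
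$$R\ge\mathrm{Ent}(P_S)\ge\Big(P_S(\mathcal L^c)-\frac1m-le^{(l-1)\varepsilon}\delta\Big)\log_2K'.\tag{7}$$

(i) Correctness on the sets $\{u_1\}$ and $\{u_2\}$ gives
$$2(1-2\alpha)\le\sum_y\big(P_{\{u_1\}}(y)-P_{\{u_2\}}(y)\big)\big(A_y(u_1)-A_y(u_2)\big).$$
The terms with $y\in\mathcal L$ sum to at most $2/m$. The others sum to at most $P_{\{u_1\}}(\mathcal L^c)+P_{\{u_2\}}(\mathcal L^c)$. So one of the two sets has mass at least $1-2\alpha-1/m$ outside $\mathcal L$. Apply (7) with $l=1$.

(ii) For $0\le i\le m$, let $P_i=P_{\{u_1,\dots,u_i\}}$ and $M_i=P_i(\mathcal L^c)$. For $i\ge1$, let $\sigma_i=P_i-P_{i-1}$. Correctness on the query $u_i$ gives
$$m(1-2\alpha)\le\sum_{i=1}^m\sum_y\sigma_i(y)A_y(u_i).\tag{8}$$

For $y\in\mathcal L$, write $A_y(u_i)$ as the common value $\lfloor mA_y(u_1)\rfloor/m$ plus a remainder in $[0,1/m)$. The common values contribute at most $1$ to (8), because the sum over $i$ telescopes. The remainders contribute at most $m\cdot(1/m)=1$.

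Outside $\mathcal L$, the $i$-th term of (8) is at most $\sigma_i(Y_i)$, where $Y_i=\{y\notin\mathcal L:\sigma_i(y)>0\}$. Put $t=\tanh(\varepsilon/2)$. The inequality $p\le e^\varepsilon p'+\delta$ implies $p-p'\le t(p+p')+\delta$. Apply this to $Y_i$ and, in the other direction, to $\mathcal L^c\setminus Y_i$. This yields
$$2\sigma_i(Y_i)=\sigma_i(Y_i)-\sigma_i(\mathcal L^c\setminus Y_i)+M_i-M_{i-1}\le t(M_i+M_{i-1})+2\delta+M_i-M_{i-1}.$$
Summing over $i$ and substituting into (8),
$$m(1-2\alpha)\le2+mt\max_iM_i+m\delta+\tfrac12.$$
Thus $\max_iM_i\ge(1-2\alpha-\delta-3/m)/t$. Apply (7) with $l=m$. □

### 6.2. Exact membership

We first note that, under pure DP, low randomness implies small space.

**Lemma 6.2.** *The output of an $\varepsilon$-DP encoder on sets of size at most $k$, with randomness complexity $R$, can be written with a fixed prefix code in at most $k\varepsilon\log_2e+R+1$ bits in expectation.*

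*Proof.* Give $y$ a codeword of length $\lceil\log_2(1/P_\emptyset(y))\rceil$. Since $P_\emptyset\ge e^{-k\varepsilon}P_S$, the expected length under $P_S$ is at most $k\varepsilon\log_2e+\mathrm{Ent}(P_S)+1$. □

Let $R^*$ be the infimum of the randomness complexity over all $(\varepsilon,\delta)$-DP representations with error $\alpha$ of the subsets of $U$ of size at most $k$.

**Theorem 6.3.** *Fix $\varepsilon>0$ and $\alpha\in(1/(e^\varepsilon+1),1/2)$, and let $|U|\to\infty$.*

(i) *For fixed $\delta\in[0,1-2\alpha)$, we have $R^*=\Theta(\log\log|U|)$, uniformly in $1\le k\le|U|$.*

(ii) *If $k\to\infty$, $\log\log k=o(\log\log|U|)$ and $\delta\to0$, then*
$$R^*=\Big(\frac{1-2\alpha}{\tanh(\varepsilon/2)}+o(1)\Big)\log_2\log_2|U|.$$

*Both upper bounds are attained by $\varepsilon$-DP representations of expected size at most $k\varepsilon\log_2e+O(\log\log|U|)$ bits.*

*Proof.* For the lower bound in (i), use Theorem 6.1(i) with a constant $m\ge4/(1-2\alpha-\delta)$. For (ii), use Theorem 6.1(ii) with $m$ fixed, pass to the limit, and then let $m\to\infty$.

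For the upper bounds, let $\eta,\gamma$ be small constants, and put $\varepsilon_0=\varepsilon/(1+\eta)$. Randomized response [23] flips each bit of the indicator of $S$ with probability $1/(e^{\varepsilon_0}+1)$, and is $\varepsilon_0$-DP. Apply Theorem 5.4(a) to it, with $n=k$ and one loss for each $u$, the indicator that bit $u$ is wrong. We obtain an $\varepsilon$-DP encoder with error at most $(1-t_0)/2$, where $t_0=\tanh(\varepsilon_0/2)-2\gamma$. It uses $\log_2\log_2|U|+O(\log\log(k\log|U|))$ bits.

The assumption on $\alpha$ says that $1-2\alpha<\tanh(\varepsilon/2)$. So $\vartheta=(1-2\alpha)/t_0$ lies in $(0,1)$ when $\eta$ and $\gamma$ are small. Run this encoder with probability $\vartheta$. Otherwise output the all-ones or the all-zeros vector, with equal probability. The result is $\varepsilon$-DP and has error at most $(1-\vartheta t_0)/2=\alpha$. It uses
$$\vartheta\log_2\log_2|U|+O(\log\log(k\log|U|))$$
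bits. This proves (i), since $k\le|U|$. Letting $\eta,\gamma\to0$ slowly proves (ii). The size bound is Lemma 6.2. □

The condition $\delta<1-2\alpha$ cannot be dropped. An encoder that reveals $S$ with probability $1-2\alpha$, and otherwise outputs one of the two constant vectors at random, is $(0,1-2\alpha)$-DP. It has error $\alpha$ and uses $O(1)$ coins.

The constant in (ii) tends to $1$ as $\alpha$ approaches $1/(e^\varepsilon+1)$. Hence the coefficient $1$ of the leading term in Theorem 5.4(a) cannot be replaced by a smaller constant valid for all $\eta$ and $\gamma$.

### 6.3. Distance-sensitive membership

**Corollary 6.4.** *Consider $(r,c)$-distance-sensitive representations of sets of at most $k\le2^d$ points of $\{0,1\}^d$, with fixed error $\alpha\in(0,1/2)$.*

(i) *Fix $\eta,\gamma\in(0,1]$. If an $\varepsilon$-DP representation with countable range exists for some $\varepsilon\ge1$, then there is a $(1+\eta)\varepsilon$-DP one with error $\alpha+\gamma$ that uses $\log_2d+O(\log\log(kd))$ random bits.*

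(ii) *For fixed $c>1$ and every $r\ge1$, there is an $O(\log2k)$-DP representation that uses $O(\log d)$ random bits and has expected size $O(k\log2k+\log d)$.*

(iii) *If $cr\le d/3$, $\varepsilon\le\frac12\ln d$ and $\delta<1-2\alpha$ is fixed, every $(\varepsilon,\delta)$-DP representation uses $\Omega(\log d)$ random bits.*

*Proof.* (i) Apply Theorem 5.4(a) with one loss for each query $u$. The loss is the probability that the decoder violates its requirement on $u$.

(ii) We use the signature-and-ball scheme of [2], with the sketch of Kushilevitz, Ostrovsky and Rabani [24] and with randomized response in place of the linear system. Each of the $m$ bits of the signature $\sigma(u)$ is the parity of an independent random set of coordinates, which contains each coordinate with probability $1/(2r+2)$. Points at distance $D$ differ in a given bit with probability $\frac12\big(1-(1-\frac1{r+1})^D\big)$.

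Put $v=(1-\frac1{r+1})^r\in[1/e,1/2]$. The gap in this probability between $D\le r$ and $D>cr$ is at least $(v-v^c)/2$, which is bounded below by a positive constant depending only on $c$. By Hoeffding's inequality, with $m=O(\log2k)$, a threshold on the distance between signatures misclassifies a given near or far pair with probability at most $\alpha/(4k)$.

Release $\sigma$ together with the indicator of $\sigma(S)\subseteq\{0,1\}^m$, flipping each bit with probability $\alpha2^{-m}/4$. Accept $u$ if some reported signature is within the threshold of $\sigma(u)$. This scheme is $O(\log2k)$-DP and has error at most $\alpha/2$. Apply (i) with $\eta=1$ and $\gamma=\alpha/2$, and then Lemma 6.2.

(iii) The greedy construction gives a code in $\{0,1\}^d$ with distance greater than $d/3$ and at least $2^{d/13}$ words. Restricted to sets and queries from this code, the representation answers exact membership. Apply Theorem 6.1(i) with a constant $m\ge4/(1-2\alpha-\delta)$. Then $K/(me^\varepsilon)=\Omega(\sqrt d)$. □

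## 7. Future work

### 7.1. Efficient mechanisms

Our tables can be infinite, and we give no efficient way to build or search them. Can a polynomial-time encoder achieve constant error and constant $\varepsilon$ with polylogarithmically many coins, or with $O(\log\log|U|)$?

### 7.2. The leading constant for large sets

When $k$ is polynomial in $|U|$, Theorem 6.3 determines $R^*$ only up to a constant factor. The loss comes from the $\log\log n$ term in Theorem 5.4(a), and we do not know whether that term is necessary.

### 7.3. Other parameter ranges

For a mechanism with $\delta>0$, keeping $\delta$ within a factor of two costs $O(\log(1/\delta))$ extra bits in Theorem 5.4. We do not know whether this can be avoided. The randomness complexity of distance-sensitive membership also remains open when $\varepsilon>\frac12\ln d$.

## 8. Conclusion

For fixed parameters with $1/(e^\varepsilon+1)<\alpha<1/2$ and $\delta<1-2\alpha$, a private set representation needs $\Theta(\log\log|U|)$ random bits in expectation, whatever the size of the set. The upper bound holds far more generally. If computation is unrestricted and a small fixed slack in privacy and accuracy is allowed, every pure-DP mechanism with countable range on the multisets over $U$ can be simulated on polynomially many bounded losses with $O(\log\log|U|)$ expected coins.

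## References

[1] C. L. Canonne, F. E. Su, S. P. Vadhan, The randomness complexity of differential privacy, in: ITCS, 2025, pp. 27:1–27:21.

[2] P. Cesaretti, Differentially private distance-sensitive set representations, in: ICTCS, 2026.

[3] S. Patel, G. Persiano, J. Y. Seo, K. Yeo, Differentially private set representations, in: NeurIPS, 2024. arXiv:2501.16680.

[4] A. Kirsch, M. Mitzenmacher, Distance-sensitive Bloom filters, in: ALENEX, 2006, pp. 41–50.

[5] M. Goswami, R. Pagh, F. Silvestri, J. Sivertsen, Distance sensitive Bloom filters without false negatives, in: SODA, 2017. arXiv:1607.05451.

[6] S. Ghentiyala, Efficient derandomization of differentially private counting queries, 2025. arXiv:2510.16959.

[7] S. Ghentiyala, P. Kamath, R. Kumar, P. Manurangsi, Overcoming the randomness-utility trade-off in answering differentially private linear queries, 2026. arXiv:2609.02880.

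[8] N. P. Kalinin, R. Pagh, Dithered Gaussian mechanism for randomness-efficient differential privacy, 2026. arXiv:2607.06320.

[9] M. Hopkins, S. Moran, The role of randomness in stability, 2025. arXiv:2502.08007.

[10] I. Newman, Private vs. common random bits in communication complexity, Information Processing Letters 39 (1991) 67–71.

[11] V. Feldman, K. Talwar, Lossless compression of efficient private local randomizers, in: ICML, 2021. arXiv:2102.12099.

[12] Y. Liu, W.-N. Chen, A. Özgür, C. T. Li, Universal exact compression of differentially private mechanisms, in: NeurIPS, 2024. arXiv:2405.20782.

[13] C. T. Li, A. El Gamal, Strong functional representation lemma and applications to coding theorems, IEEE Transactions on Information Theory 64 (2018) 6967–6978.

[14] J. Beck, An algorithmic approach to the Lovász local lemma. I, Random Structures & Algorithms 2 (1991) 343–365.

[15] A.-S. Sznitman, Decoupling inequalities and interlacement percolation on $G\times\mathbb Z$, Inventiones Mathematicae 187 (2012) 645–706.

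[16] B. Ráth, A short proof of the phase transition for the vacant set of random interlacements, Electronic Communications in Probability 20 (2015).

[17] C. Dwork, J. Lei, Differential privacy and robust statistics, in: STOC, 2009, pp. 371–380.

[18] V. Balcer, S. Vadhan, Differential privacy on finite computers, in: ITCS, 2018.

[19] C. Dwork, F. McSherry, K. Nissim, A. Smith, Calibrating noise to sensitivity in private data analysis, in: TCC, 2006, pp. 265–284.

[20] D. E. Knuth, A. C. Yao, The complexity of nonuniform random number generation, in: Algorithms and Complexity: New Directions and Recent Results, Academic Press, 1976, pp. 357–428.

[21] J. F. C. Kingman, Poisson Processes, Oxford University Press, 1993.

[22] A. Ghosh, T. Roughgarden, M. Sundararajan, Universally utility-maximizing privacy mechanisms, in: STOC, 2009, pp. 351–360.

[23] S. L. Warner, Randomized response: A survey technique for eliminating evasive answer bias, Journal of the American Statistical Association 60 (1965) 63–69.

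[24] E. Kushilevitz, R. Ostrovsky, Y. Rabani, Efficient search for approximate nearest neighbor in high dimensional spaces, SIAM Journal on Computing 30 (2000) 457–474.
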